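\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbf G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Time--Space Lower Bounds for Natural Policy Gradient\\ with Adaptive Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To compute an accurate update direction, natural policy gradient (NPG) methods either store the Fisher matrix or read many samples. We prove that one of these costs must be paid, even with unlimited computation and adaptive random access to a replay buffer. Suppose the buffer holds $2d$ feature vectors in $\R^d$ and the Fisher matrix has condition number $\chi$. An algorithm with $S$ bits of memory then needs $\Omega(d\log\min\{\chi,d^2/S\})$ reads to reach constant accuracy, whereas $2d$ reads suffice with $\widetilde O(d^2)$ bits. This answers, for real-valued regression, a question of Sharan, Sidford and Valiant on the cell-probe model. For fixed $\chi$, fixed accuracy $\eps$ and $o(d^2)$ memory, we further obtain the tight bound $\Omega(d\sqrt\chi\log(1/\eps))$. It holds for adaptive replay once the action dimension or the trajectory length exceeds a constant depending on $\chi$ and $\eps$, and for every data-independent replay order without that condition.
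\end{abstract}

\section{Introduction}

Policy optimization in reinforcement learning maximizes the expected return $J(\theta)$ of a parameterized policy $\pi_\theta$. Natural policy gradient (NPG) \cite{kakade} moves along $F^{-1}u$, where $F$ is the Fisher information matrix and $u$ estimates $\nabla J(\theta)$. Every iteration therefore contains the sub-problem
\[
\min_w\ \tfrac12 w^\top Fw-u^\top w .
\]
With $d$ parameters, storing $F$ takes order $d^2$ memory, which large-scale methods avoid. For example, NPG-HM of Feng, Wei and Chen \cite{feng} maintains $u$ by Hessian-aided momentum and solves the sub-problem by stochastic gradient descent. It keeps only a few vectors, but the length of its inner loop grows polynomially with the conditioning of $F$. That paper closes by asking for more efficient subroutines.

A natural answer is to keep the data in a replay buffer. The solver can then revisit samples, prioritize them, and sketch or precondition as it goes. Can such a solver match the exact method, which reads each sample once, without quadratic working memory?

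Sharan, Sidford and Valiant \cite[Section 1.1]{ssv} posed this question for linear regression. In their cell-probe formulation, $O(d)$ examples sit in read-only storage and the learner pays for each download. They asked for any nontrivial gap between learners with and without a memory constraint. We prove such a gap, and in several settings determine its exact order.

\subsection{Related works}

\paragraph{Solvers for the NPG sub-problem.}
Conjugate gradient on a stored batch is used in \cite{trpo}, and stochastic gradient descent in \cite{liu,feng}. The accelerated method of \cite{jain} is used in \cite{mondal}. Naskar et al.\ \cite{naskar} showed that uniform Fisher non-degeneracy and a uniform transfer error bound together make every policy near-optimal. Our results concern the sub-problem and make no transfer error assumption.

\paragraph{Lower bounds for restricted oracles.}
Accelerated rates are optimal for gradient and proximal oracles \cite{ws}. Related bounds hold for matrix--vector products \cite{bhsw,dem}, and Wishart matrices already serve as hard instances in \cite{bhsw}. Memory--query tradeoffs for first-order oracles appear in \cite{mssv,mns}. These oracles hide the data, whereas a read from a buffer reveals an entire example.

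\paragraph{Memory lower bounds for regression.}
For a stream of fresh Gaussian examples, subquadratic memory forces $\Omega(d\log\log(1/\eps))$ samples \cite{ssv}. A recent preprint improves this to $\Omega(d\log(1/\eps))$ \cite{oai}. Dagan, Kur and Shamir \cite{dks} proved that finding an approximate null vector in one pass needs $\Omega(d^2)$ bits. None of these models lets the learner return to an example.

\paragraph{Time--space tradeoffs.}
Random access with bounded memory is the branching program model. The classical bounds for linear algebra \cite{abr} count outputs, and give nothing once the memory can hold the answer. In that regime the strongest bounds we know, for any explicit problem, exceed the input length by a logarithmic factor \cite{bjs,bssv}. From this literature we take the reduction to communication by isolating sets of inputs, and a lemma of Alon and Maass \cite{am}. We also adapt the density-restoring partitions of \cite{gpw} and the round-by-round reasoning used for pointer chasing \cite{nw}.

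\subsection{Main contributions}

\begin{itemize}
\item We prove a superlinear lower bound for least squares under adaptive random access (Theorem~\ref{thm:log}). With $d^{2-\delta}$ bits and condition number $d$, constant accuracy takes $\Omega(\delta d\log d)$ reads. To our knowledge, this is the first gap in the cell-probe model of \cite{ssv}.

\item We show that accelerated gradient descent makes an optimal number of reads, up to a universal constant, among all solvers with $o(d^2)$ memory (Theorem~\ref{thm:tight}). The proof identifies many nearly orthogonal products of pieces of $F$ that contribute to the natural gradient. A small-memory solver essentially misses such a product unless it reads the factors in order (Lemma~\ref{lem:hidden}), and a short run contains few such orders (Lemma~\ref{lem:count}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Lower bounds on reads for least squares with subquadratic memory. The first two rows concern isotropic designs. The conditions for the last row are given in Theorem~\ref{thm:tight}.}
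\begin{tabular}{cccc}
\toprule
Result & Re-reading & Adaptive order & Lower bound\\
\midrule
\cite{ssv} & no & no & $d\log\log(1/\eps)$\\
\cite{oai} & no & no & $d\log(1/\eps)$\\
Theorem~\ref{thm:log} & yes & yes & $d\log\min\{\chi,d^2/S\}$\\
Theorem~\ref{thm:tight} & yes & yes & $d\sqrt\chi\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization}
Section~\ref{sec:pre} defines the sub-problem and collects standard facts. Section~\ref{sec:main} states the model and the theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} discusses what remains open, and Section~\ref{sec:lem} proves the lemmas.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. The rows of $X$ indexed by $G$ form the matrix $X_G$. Logarithms are natural.

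\subsection{The NPG sub-problem on a replay buffer}

Consider states $s_1,\dots,s_N$ with features $\phi(s_i)\in\R^d$, and actions in $\R^b$. For $\theta\in\R^{d\times b}$, the policy plays $a=\theta^\top\phi(s)+\xi$, where $\xi$ has independent standard logistic coordinates. Its score is $\phi(s)\tanh(\xi/2)^\top$, so the score and its derivative in $\theta$ are bounded. Let the initial state and all transitions be uniform. Since $\E\tanh^2(\xi_j/2)=1/3$, the Fisher operator at every $\theta$ is $W\mapsto FW$, where
\[
F=\sum_{i=1}^N x_ix_i^\top,\qquad x_i=\phi(s_i)/\sqrt{3N}.
\]
The buffer stores the \emph{rows} $x_1,\dots,x_N$. Given a gradient $U\in\R^{d\times b}$, the sub-problem is to minimize
\[
\Phi(W)=\tfrac12\tr(W^\top FW)-\tr(U^\top W),
\]
whose minimizer is $W^*=F^{-1}U$. We call $\widehat W$ an \emph{$\eps$-solution} if $\Phi(\widehat W)-\Phi(W^*)\le\eps\,(\Phi(0)-\Phi(W^*))$.

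\subsection{The hard instance}\label{sec:hard}

Let $0<\lambda\le1/10$ and $N=2d$. The first $d$ rows form a matrix $X\in\R^{d\times d}$ with independent $\mathcal N(0,1/d)$ entries. The other rows are $x_{d+j}=\sqrt\lambda\,e_j$, and $U=[e_1,\dots,e_b]$. Thus
\[
F=X^\top X+\lambda I,\qquad R:=F^{-1},\qquad W^*=RU .
\]
On the event $\Omega=\{\|X\|\le3\}$ we have $\lambda I\preceq F\preceq10I$.

This instance is an actual NPG step. Give reward $\tanh(a_j/2)$ in state $s_{d+j}$ for $j\le b$, and zero elsewhere. Then $\nabla J(0)$ is a positive multiple of $U$. The instance is also a least-squares problem, with label $\lambda^{-1/2}U^\top e_j$ on row $d+j$ and zero labels on the first $d$ rows.

\subsection{Gaussian facts}

Let $h$ be an $L$-Lipschitz function of independent $\mathcal N(0,\sigma^2)$ variables. Then $\operatorname{Var}h\le\sigma^2L^2$ and $\PP(h\ge\E h+t)\le e^{-t^2/(2\sigma^2L^2)}$. A standard Gaussian $n\times n'$ matrix has expected norm at most $\sqrt n+\sqrt{n'}$ \cite{ds}. In particular, $\PP(\Omega^c)\le e^{-d/2}$.

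Now let $X$ have $d$ columns, at most $d$ rows and independent $\mathcal N(0,1/d)$ entries. Suppose that on $\{\|X\|\le3\}$ the function $h$ is $L$-Lipschitz in Frobenius norm and $|h|\le H$. Suppose also that $\E h^2\le H^2$. Composing $h$ with the projection onto this convex set changes its mean by at most $2He^{-d/4}$. Hence
\begin{equation}\label{eq:conc}
\PP\big(\|X\|\le3,\ |h-\E h|\ge t\big)\le2e^{-dt^2/(8L^2)}\qquad\text{for }t\ge4He^{-d/4}.
\end{equation}
Finally, by \cite[Proposition 10.4]{hmt}, a standard Gaussian $k\times(k+p)$ matrix $Z$ with $k\ge2$ and $p\ge4$ satisfies
\begin{equation}\label{eq:pinv}
\PP\Big(\|Z^\dagger\|\ge\frac{e\sqrt{k+p}}{p+1}\,t\Big)\le t^{-(p+1)}\qquad\text{for }t\ge1.
\end{equation}

\section{Replay Solvers and Their Complexity}\label{sec:main}

\subsection{Replay solvers}

\begin{definition}
A replay solver with $S$ bits and $T$ reads has a state in $\{0,1\}^S$, initially independent of the buffer. In each of $T$ steps it chooses an index $i$ from its state, reads $x_i$, and computes a new state from the old state and $x_i$. Its output is a function of the last state. These maps are arbitrary measurable functions, and may depend on the step and on a random seed that is not charged to memory. The solver is non-adaptive if the indices depend only on the step and the seed.
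\end{definition}

We say that a solver \emph{solves $\mathcal P(d,b,\chi,\eps)$} if, for $U=[e_1,\dots,e_b]$ and every buffer of $2d$ rows with $(10/\chi)I\preceq F\preceq10I$, it returns an $\eps$-solution with probability at least $2/3$. The number $10$ is a normalization. We assume throughout that $S\ge db$, which allows one bit per parameter.

We also consider replay by \emph{trajectories of length $h$}. Here the buffer is cut into fixed blocks of $h$ consecutive rows. Each step downloads a block of the solver's choice and is charged $h$ reads.

\subsection{Lower bounds}

The letters $c$ and $C$, with or without subscripts, denote positive universal constants.

\begin{theorem}\label{thm:log}
\textup{(a)} Every replay solver for $\mathcal P(d,1,\chi,1/2)$ satisfies
\[
T\ge d\,\big\lfloor c\log\min\{\chi,\ d^2/S\}\big\rfloor .
\]
\textup{(b)} Let the buffer hold the rows of a standard Gaussian matrix $[A\ \ y]\in\R^{(d-1)\times d}$. Suppose a replay solver returns $\widehat w$ with $\|\widehat w-A^{-1}y\|\le\eps\|A^{-1}y\|$ with probability at least $2/3$. Then $T\ge d\lfloor c\log\min\{1/\eps,\ d^2/S\}\rfloor$.
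\end{theorem}

\begin{theorem}\label{thm:tight}
Let $\chi\ge100$ and $0<\eps\le e^{-100}$. Put $\nu=\sqrt\chi\log(1/\eps)$ and $\Gamma=\exp(C\nu^4)$. Consider a replay solver for $\mathcal P(d,b,\chi,\eps)$ with $S\le d^2/\Gamma$. Assume one of the following:
\begin{itemize}
\item[\textup{(a)}] the action dimension satisfies $b\ge\Gamma$;
\item[\textup{(b)}] replay is by trajectories of length $h$, where $\Gamma\le h\le d/\Gamma$;
\item[\textup{(c)}] the solver is non-adaptive.
\end{itemize}
Then
\[
T\ge c\,d\sqrt\chi\,\log(1/\eps).
\]
\end{theorem}

\begin{remark}
The bound in Theorem~\ref{thm:tight} is attained. One sweep of the buffer computes $FW$, and Nesterov's method \cite{nes} needs $O(\sqrt\chi\log(1/\eps))$ such products. Its recursion is linear and stable, so $O(db\log(d\chi/\eps))$ bits suffice. In contrast, with $O(d^2\log(d\chi/\eps))$ bits a solver can accumulate $F$ and finish in one sweep.
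\end{remark}

\begin{remark}
In cases \textup{(a)} and \textup{(b)} the solver may choose what to read in any way, so all forms of prioritized replay are covered. Case \textup{(c)} includes random reshuffling and schedules that reuse some minibatches far more than others. The constant $\Gamma$ is independent of $d$, but it is large. For $S=d^{2-\delta}$ the theorem applies up to $\nu$ of order $(\delta\log d)^{1/4}$.
\end{remark}

\section{Proof of Main Theorems}\label{sec:proof}

We begin with the lemmas, whose proofs are in Section~\ref{sec:lem}. Both theorems rely on the following partition. In its statement, a \emph{test} is an event $E$ with a weight $\omega(E)>0$. Certain finite sequences of tests, including the empty one, are declared \emph{admissible}.

\begin{lemma}\label{lem:part}
Let $\Lambda,\beta>0$. Suppose all weights are at most $e^{-\Lambda}$, and every admissible sequence satisfies $\PP(E_1\cap\dots\cap E_r)\le\prod_i\omega(E_i)^2$. Then every event splits into a remainder of probability at most $e^{-\beta}$ and at most $e^{2\beta}$ pieces. Each piece $\mathcal B$ carries an admissible sequence of length at most $\beta/\Lambda$, and $\PP(E\mid\mathcal B)\le\omega(E)$ for every test $E$ that extends this sequence admissibly.
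\end{lemma}

The next two lemmas give Theorem~\ref{thm:log}. The first is a version of the lemma of \cite{am}.

\begin{lemma}\label{lem:am}
Let $k\ge1$ be an integer, $q=8k+2$ and $n=\lfloor d/2^{8k+3}\rfloor\ge1$. For any sequence of at most $kd$ indices in $[d-1]$, there are disjoint sets $A_1,A_2\subset[d-1]$ of size $n$ and a division of the sequence into $q$ consecutive, possibly empty, segments such that odd segments avoid $A_2$ and even segments avoid $A_1$.
\end{lemma}

\begin{lemma}\label{lem:two}
Two players hold independent matrices $Y_1,Y_2\in\R^{n\times(2n+1)}$ with independent $\mathcal N(0,1/n)$ entries. Let $Y$ be their vertical stack. They alternately send $q$ messages of $S$ bits, which determine a unit vector $x$. If $n\ge C_0^q$ and $S\le n^2/C_0^q$, then
\[
\PP\big(\|Yx\|\le e^{-410q}\big)\le e^{-9nq}.
\]
\end{lemma}

\begin{remark}
The failure exponent grows with the number of rounds. This is what allows a union bound over the sets $A_1,A_2$, which depend on the data when the solver is adaptive.
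\end{remark}

For Theorem~\ref{thm:tight}, equip $\R^{d\times b}$ with $\langle W,W'\rangle=b^{-1}\tr(W^\top W')$ and its norm $|\cdot|$. Given a family of disjoint subsets of $[d]$, each of size $\rho d$, a \emph{word} is a sequence $\G=(G_1,\dots,G_l)$ of distinct members. Define
\[
D_G=X_G^\top X_G-\rho I,\qquad Z_\G=D_{G_l}\cdots D_{G_1}U,\qquad \zeta=d^{-1}\E\tr R,\qquad \tau=1-\lambda\zeta .
\]

\begin{lemma}\label{lem:rmt}
Let $d\ge100\lambda^{-3}$. Then $\zeta\ge1/(2\sqrt\lambda)$, $e^{-3\sqrt\lambda}\le\tau\le1$, and $\PP(R_{11}<\zeta/2)\le1/10$. For words $\G,\G'$ of lengths $l,l'\le\log_2d$,
\[
\big|\E\langle Z_\G,Z_{\G'}\rangle-\rho^l\,\mathbf 1\{\G=\G'\}\big|\le\frac{2^l}{d},\qquad
\big|\E\langle W^*,Z_\G\rangle-\zeta(-\tau\rho)^l\big|\le\frac{2l}{\lambda^{3/2}d}.
\]
\end{lemma}

A \emph{pattern} is a sequence $I_1,\dots,I_p$ of subsets of $[d]$. A \emph{protocol} for it computes messages $M_t=f_t(M_{t-1},X_{I_t})\in\{0,1\}^S$ from a fixed $M_0$, and outputs a function $\widehat W\in\R^{d\times b}$ of $M_p$. A \emph{group} is a set of rows that is contained in or disjoint from each $I_t$. A word of groups is \emph{hidden} if
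\begin{itemize}
\item[(H1)] no $I_t$ contains two consecutive letters $G_j,G_{j+1}$;
\item[(H2)] there are no times $t_1<\dots<t_l$ with $G_j\subset I_{t_j}$ for all $j$.
\end{itemize}

\begin{lemma}\label{lem:hidden}
Let $0<\delta\le1$, $S\ge db$ and $pS\le10^{-8}\delta^4d^2$. Fix a pattern, a protocol for it, and a hidden word $\G$ of length $l$. If $V$ is the column space of $\widehat W$, then
\[
\PP\big(\Omega,\ |P_VZ_\G|>l\,9^l\delta\big)\le2l\exp(-\delta^2db/4000).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Let $m\ge2$, $p=3m^4$, $\Theta=(p+1)^{m^2}$ and $d\ge100m\Theta$. Consider a pattern with $|I_t|\le d/(100m^3)$ for all $t$. There is a family of disjoint groups of size $\rho d$, with $\rho\ge1/(200m\Theta)$, that has between $\rho^{-l}/2$ and $\rho^{-l}$ hidden words of each length $l\in(m,2m]$.
\end{lemma}

In both proofs we fix the seed and bound the success probability over the Gaussian instance.

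\paragraph{Proof of Theorem~\ref{thm:log}.}
Let $X\in\R^{(d-1)\times d}$ have independent $\mathcal N(0,1/d)$ entries. Let $k\ge1$ be an integer, and suppose a solver with $T\le kd$ and $d\le S\le d^2/C_1^k$ outputs a unit vector $x$. We claim that, for $C_1$ large enough,
\begin{equation}\label{eq:null}
\PP(\|Xx\|\le\epsilon_k)\le1/10,\qquad\epsilon_k:=e^{-415(8k+2)}.
\end{equation}

Take $q$ and $n$ from Lemma~\ref{lem:am}. Since $d\ge C_1^k$, the hypotheses of Lemma~\ref{lem:two} hold, $ed/n\le e^q$, and $kd+1\le e^n$. A \emph{configuration} consists of $A_1$, $A_2$ and the cut points of the segments. There are at most $(ed/n)^{2n}\le e^{2nq}$ pairs of sets and at most $e^{3nq}$ configurations. By Lemma~\ref{lem:am}, every run conforms to one of them.

Fix a configuration, and let $X_0$ consist of the rows outside $A_1\cup A_2$. Almost surely its kernel has dimension $2n+1$. Let $O$ be an orthonormal basis of the kernel and $P=OO^\top$. Condition on $X_0$ and on $X_{A_i}(I-P)$ for $i=1,2$. The matrices $Y_i=\sqrt{d/n}\,X_{A_i}O$ then have the law in Lemma~\ref{lem:two}.

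Player~1 simulates the odd segments and player~2 the even ones, each sending the state at the end of the segment. A player asked for a row of the other sends a fixed message. They output the normalization of $O^\top x$, or a fixed unit vector if $O^\top x=0$. On runs that conform to the configuration, the simulation is exact.

By \eqref{eq:pinv} with $t=e^{2q}$, the bound $\|X_0^\dagger\|\le e^{3q}$ holds for all pairs of sets at once, except with probability $e^{-2nq}$. Suppose this holds, $\|X\|\le3$, and $\|Xx\|\le\epsilon_k$. Then
\[
\|x-Px\|\le e^{3q}\epsilon_k\le\tfrac12,\qquad \|XPx\|\le4e^{3q}\epsilon_k .
\]
For a conforming configuration, the players' output $x'$ thus satisfies $\|Yx'\|\le8\sqrt{d/n}\,e^{3q}\epsilon_k\le e^{-410q}$. By Lemma~\ref{lem:two}, the probability in \eqref{eq:null} is at most $e^{-d/2}+e^{-2nq}+e^{3nq}e^{-9nq}\le1/10$. This proves the claim.

For (a), let $k=\lfloor c\log\min\{\chi,d^2/S\}\rfloor$, and suppose $k\ge1$ and $T\le kd$. Use the instance of Section~\ref{sec:hard} with $\lambda=(\epsilon_k/3)^4$. For small $c$ we have $\lambda\ge10/\chi$, $d\ge100\lambda^{-3}$ and $S\le d^2/C_1^k$. A $\frac12$-solution $\widehat w$ satisfies $\Phi(\widehat w)\le-R_{11}/4$, so
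\[
\|\widehat w\|\ge e_1^\top\widehat w\ge\tfrac14R_{11}+\tfrac12\widehat w^\top F\widehat w\ge\sqrt{R_{11}/2}\;\|X\widehat w\|.
\]
By Lemma~\ref{lem:rmt}, $R_{11}\ge1/(4\sqrt\lambda)$ with probability at least $9/10$. In that case $\|X\widehat w\|\le\epsilon_k\|\widehat w\|$. Condition on row $d$ and apply \eqref{eq:null} to the first $d-1$ rows. The solver succeeds with probability at most $1/5<\frac23\PP(\Omega)$, a contradiction.

For (b), let $k=\lfloor c\log\min\{1/\eps,d^2/S\}\rfloor\ge1$, $X=[A\ \ y]/\sqrt d$ and $x=(\widehat w,-1)$. If the solver succeeds and $\|X\|\le3$, then $\|Xx\|\le3\eps\|A^{-1}y\|\le6\eps\|x\|\le\epsilon_k\|x\|$. So $T\le kd$ would contradict \eqref{eq:null}. \qed

\paragraph{Proof of Theorem~\ref{thm:tight}.}
Use the instance of Section~\ref{sec:hard} with $\lambda=10/\chi$, and set $m=\lceil\log(1/\eps)/(100\sqrt\lambda)\rceil$. Note that $d\ge\Gamma b$, because $db\le S\le d^2/\Gamma$. We have $\nu/400\le m\le\nu$ and, by Lemma~\ref{lem:rmt},
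\begin{equation}\label{eq:m}
\sqrt\lambda\,m\ge1,\qquad\tau^{4m}\ge e^{-12\sqrt\lambda m}\ge\eps^{1/4}.
\end{equation}
We show that $T>md/200$.

\emph{Step 1: a fixed pattern.} Fix a pattern as in Lemma~\ref{lem:count} and a protocol for it. Let $\mathcal W$ be the set of hidden words with lengths $l(\G)\in(m,2m]$. Put
\[
Z=\sum_{\G\in\mathcal W}(-\tau)^{l(\G)}Z_\G,\qquad
\alpha=\sum_{\G\in\mathcal W}(\tau^2\rho)^{l(\G)}\ge\frac m2\,\tau^{4m}.
\]
Choose $Q=\exp(C_2m^4)$ to exceed $100$, $p$, $\#\mathcal W$, $2m9^{2m}$, $1/\lambda$ and $1/\alpha$. Set $\delta=Q^{-5}$, and choose $C$ so that $\Gamma\ge Q^{25}$.

Consider $\langle Z_\G,Z_{\G'}\rangle$ and $\langle W^*,Z_\G\rangle$ for words that are empty or in $\mathcal W$. Each has the form $b^{-1}\tr(U^\top f(X)U)$, where $f$ is a product of at most $4m$ factors $D_G$ and at most one factor $R$. On $\Omega$, $D_G$ has norm at most $9$ and is $6$-Lipschitz in Frobenius norm. Likewise $R$ has norm at most $1/\lambda$ and is $6\lambda^{-2}$-Lipschitz. Moreover, $\|UU^\top\|_{\rm F}=\sqrt b$ and $\E\|X\|^{16m}\le C_3^m$. For $C_2$ large, \eqref{eq:conc} therefore applies with $L=Q/\sqrt b$, $H=Q$ and $t=\delta/2$.

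The errors in Lemma~\ref{lem:rmt} are below $\delta/2$, and the hypotheses of Lemma~\ref{lem:hidden} hold. Take a union bound over all words and pairs of words. Outside a subset of $\Omega$ of probability at most $\exp(-db/Q^{13})$, we have on $\Omega$
\[
|Z|^2\le\alpha+Q^2\delta\le2\alpha,\qquad
\langle W^*,Z\rangle\ge\zeta\alpha-Q\delta,\qquad
\langle W^*,U\rangle\le2\zeta,\qquad |P_VZ|\le Q^2\delta .
\]
The matrix $Z'=Z-P_VZ$ is orthogonal to $\widehat W$, and $|Z'|\le|Z|$. Since $|W^*|\le Q$ and $\zeta\ge1$,
\[
\langle W^*-\widehat W,Z'\rangle\ge\zeta\alpha-Q\delta-Q^3\delta\ge\zeta\alpha/2 .
\]
Hence $|W^*-\widehat W|^2\ge\zeta^2\alpha/8$. By $F\succeq\lambda I$ and \eqref{eq:m},
\[
\frac{\Phi(\widehat W)-\Phi(W^*)}{\Phi(0)-\Phi(W^*)}
\ge\frac{\lambda|W^*-\widehat W|^2}{\langle W^*,U\rangle}
\ge\frac{\lambda\zeta\alpha}{16}\ge\frac{\sqrt\lambda\,m\,\tau^{4m}}{64}\ge\frac{\eps^{1/4}}{64}>\eps .
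\]
We have shown that
\begin{equation}\label{eq:fixed}
\PP(\Omega,\ \widehat W\text{ is an $\eps$-solution})\le\exp(-db/Q^{13}).
\end{equation}

\emph{Step 2: all patterns.} Suppose $T\le md/200$, and let $w=\lfloor d/(100m^3)\rfloor$. Cut the run into segments of $w$ reads, or of $\lfloor w/h\rfloor$ trajectories in case (b). There are at most $2T/w+1\le p$ segments, and we pad with empty ones. The rows of $X$ read in each segment form a pattern as in Lemma~\ref{lem:count}.

For each possible pattern, define a protocol that simulates the solver segment by segment and sends a fixed message if a row of $X$ outside $I_t$ is requested. It reproduces the solver's output whenever the run has that pattern. The number of possible patterns is at most $2^{pd}$ in case (a), at most $2^{p\lceil d/h\rceil}$ in case (b), and one in case (c). Since $p\le Q$ and $\Gamma\ge Q^{25}$, in each case its product with the bound in \eqref{eq:fixed} is below $1/10$. But the solver succeeds on $\Omega$ with probability at least $\frac23\PP(\Omega)$, a contradiction. \qed

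\section{Conclusions}\label{sec:concl}

Adaptive replay cannot replace a stored Fisher matrix. With subquadratic memory, the NPG sub-problem requires many sweeps' worth of reads, and under the conditions of Theorem~\ref{thm:tight} acceleration is optimal.

Three limitations remain. First, for scalar actions with adaptive reads of single rows, we prove the factor $\log\chi$ but not $\sqrt\chi$. Second, our gaps are at most logarithmic in $d$, and a polynomial gap would require new lower bounds for general branching programs. Third, the theorems concern the computation of the NPG direction, and do not exclude finding a good policy by other means.

\section{Proofs of Technical Lemmas}\label{sec:lem}

\subsection{Proof of Lemma~\ref{lem:part}}
Let $\mathcal R$ be the part of the event not yet assigned, and suppose $\PP(\mathcal R)>e^{-\beta}$. Start with $\mathcal B=\mathcal R$ and the empty sequence. While some admissible extension $E$ has $\PP(E\mid\mathcal B)>\omega(E)$, append it and replace $\mathcal B$ by $\mathcal B\cap E$. At every stage,
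\[
e^{-\beta}\prod_i\omega(E_i)<\PP(\mathcal B)\le\prod_i\omega(E_i)^2 .
\]
Thus $\prod_i\omega(E_i)>e^{-\beta}$. The process stops within $\beta/\Lambda$ steps, at a piece of probability greater than $e^{-2\beta}$. Remove this piece and repeat. \qed

\subsection{Proof of Lemma~\ref{lem:am}}
At least $d/2$ indices occur at most $4k$ times. Among them choose two disjoint sets of size $2^{8k+1}n\le d/4$. Scan the sequence until half of one set has appeared. Keep that half, keep an unseen half of the other set, close the segment, and start a new one.

Each closed segment contains all survivors of one set and avoids the survivors of the other. Since survivors occur at most $4k$ times, at most $8k$ segments are closed. In the final segment, keep unseen halves of both sets. Trim the sets to size $n$. Merging neighbouring segments of the same kind and adding empty ones gives $q$ alternating segments. \qed

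\subsection{Proof of Lemma~\ref{lem:two}}
Put $L=8\sqrt{q+1}$, $J=400q$ and $\beta_t=4^t(S+10nq)$ for $t\ge0$.

\emph{Tests.} Given a subspace $V$ with $\dim V\le n/2$, a unit vector $y\perp V$ and $0<\eta\le1/6$, define the test
\[
E=\{\dist(Y_iy,\,Y_iV)\le\eta\},\qquad\omega(E)=\eta^{n/8}\le e^{-n/5}.
\]
A sequence is admissible from $V$ if its first test uses $V$, and each later test uses the previous subspace enlarged by the previous vector. Given the restriction of $Y_i$ to $V$, the variable $n\dist(Y_iy,Y_iV)^2$ is chi-square with at least $n/2$ degrees of freedom. The Chernoff bound gives $E$ conditional probability at most $(2e\eta^2)^{n/4}\le\omega(E)^2$. This restriction determines all earlier tests, so Lemma~\ref{lem:part} applies with $\Lambda=n/5$.

\emph{An extended protocol.} Let $V_0=\{0\}$. Round $t\le q$ has three steps.
\begin{enumerate}
\item The speaker sends the original message.
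\item The speaker takes the set of own matrices consistent with all announcements so far. It partitions this set by Lemma~\ref{lem:part}, with $\beta=\beta_t$ and sequences admissible from $V_{t-1}$. If its matrix lies in the remainder, the process stops. Otherwise it announces the piece, and $V_t$ is $V_{t-1}$ enlarged by the vectors of that piece's sequence.
\item The listener, player $i$, computes
\[
\eta_t=\min\big(\{1\}\cup\{\dist(Y_iy,Y_iV_{t-1}):y\in V_t\cap V_{t-1}^\perp,\ \|y\|=1\}\big).
\]
It announces $j_t=\min\{J,\lfloor\log(1/\eta_t)\rfloor\}$ if $\|Y_i\|\le L$, and $j_t=0$ otherwise.
\end{enumerate}
Finally, set $V_{q+1}=V_q+\operatorname{span}(x)$, and let the speaker of round $q$ perform step~3 for $t=q+1$. After a stop, all remaining $j_t$ are zero.

Since $2^S(J+1)\le e^{\beta_0}$, the number of histories before step~2 of round $t$ is at most
\[
\exp\Big(t\beta_0+2\sum_{1\le s<t}\beta_s\Big)\le e^{\beta_t-\beta_0}.
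\]
So the process stops with total probability at most $qe^{-\beta_0}\le qe^{-10nq}$. For $C_0$ large, all $V_t$ have dimension at most $K:=1+5\sum_{t=1}^q\beta_t/n\le n/(100L)$.

\emph{The listener's matrix on the new directions.} Each announcement depends only on the announcer's matrix and the history. Given the history before step~3 of round $t$, the listener's matrix is therefore Gaussian conditioned on its piece from round $t-1$. For $t=1$ it is unconditioned. In both cases, every test based on $V_{t-1}$ has conditional probability at most its weight.

The history determines $V_t$. Take an $(e^{-j}/L)$-net of the unit sphere of $V_t\cap V_{t-1}^\perp$. If $j_t\ge j$, some net point has distance at most $2e^{-j}$. Hence, for $j\ge3$,
\[
\PP(j_t\ge j\mid\text{history})\le(3Le^j)^K(2e^{-j})^{n/8}\le e^{-nj/16}.
\]
This gives $\E[e^{nj_t/32}\mid\text{history}]\le e^n$. Each $j_t$ becomes part of the history, so
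\[
\PP\Big(\sum_{t=1}^{q+1}j_t\ge J\Big)\le e^{n(q+1)-nJ/32}\le e^{-10nq}.
\]

\emph{The residual.} Let $\psi_t$ be the largest number in $[0,1]$ such that $\|Yy\|\ge\psi_t\|y\|$ on $V_t$, so $\psi_0=1$. Let $L_t$ be the norm of $Y$ on $V_t\cap V_{t-1}^\perp$. Write $y\in V_t$ as $y_0+y'$ with $y_0\in V_{t-1}$ and $y'\perp V_{t-1}$. Then
\[
\eta_t\|y'\|\le\|Yy\|,\qquad\psi_{t-1}\|y_0\|\le\|Yy\|+L_t\|y'\| .
\]
It follows that $\psi_t\ge\psi_{t-1}\eta_t/(2+L_t)$.

Let $\Sigma$ be the Euclidean norm of the $q+1$ largest singular values of $Y$. It is $1$-Lipschitz in Frobenius norm and has mean at most $3\sqrt{q+1}$, so $\PP(\Sigma>L)\le e^{-10nq}$. The subspaces $V_t\cap V_{t-1}^\perp$ are mutually orthogonal, so Ky Fan's maximum principle gives $\sum_tL_t^2\le\Sigma^2$. On $\{\Sigma\le L\}$ we thus have $\|Y_i\|\le L$ and, by the AM--GM inequality, $\prod_t(2+L_t)\le10^{q+1}$. Except with probability $(q+2)e^{-10nq}\le e^{-9nq}$,
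\[
\|Yx\|\ge\psi_{q+1}\ge10^{-(q+1)}e^{-(J+q+1)}>e^{-410q}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rmt}}
Write $\tr_d=d^{-1}\tr$. The law of $X$ is invariant under right multiplication by orthogonal matrices. So any product $f$ of the matrices $D_G$ and $R$ has expectation $(\E\tr_df)I$, and $\E\langle U,fU\rangle=\E\tr_df$.

\emph{Orthogonality.} The matrices $D_G$ are independent and centered, and
\[
\E(D_G)_{ij}(D_G)_{i'j'}=\frac\rho d\,(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).
\]
If the two words do not use the same groups, the expectation is zero. Otherwise expand the trace over two index walks $i_0,\dots,i_l$ and $i'_0,\dots,i'_l$ with common endpoints. The covariance formula gives $2^l$ terms. Each equals $\rho^ld^{v-l-1}$, where $v$ is the number of free indices.

Every primed index is identified with an unprimed one, so $v\le l+1$. If $v=l+1$, the first walk is a simple path. The second walk starts at $i_0$ and uses each edge of that path once, so it is the same walk. This happens for exactly one term if $\G=\G'$, and for none otherwise. The first estimate follows.

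\emph{Coefficients.} Let $G=G_l$ and $Y=D_{G_{l-1}}\cdots D_{G_1}$, which is independent of $X_G$. For a row $x$ in $G$, we have $\partial R/\partial x_j=-R(e_jx^\top+xe_j^\top)R$. Gaussian integration by parts gives
\[
\E[x^\top YRx]=\E[\tr_d(RY)(1-x^\top Rx)]-d^{-1}\E[x^\top RYRx].
\]
Summing over $G$ and dividing by $d$,
\[
\E\tr_d(RD_GY)=-\E\big[\tr_d(RY)\tr_d(RX_G^\top X_G)\big]-d^{-1}\E\tr_d(YRX_G^\top X_GR).
\]
By exchangeability of the rows, $\E\tr_d(RX_G^\top X_G)=\rho\tau$.

Since $\|R\|\le1/\lambda$ and $\|XR\|\le1/(2\sqrt\lambda)$, the map $X\mapsto R$ is $\lambda^{-3/2}$-Lipschitz in Frobenius norm. Similarly, $XRX^\top=I-\lambda(XX^\top+\lambda I)^{-1}$ is $\lambda^{-1/2}$-Lipschitz. Hence $\tr_d(RX_G^\top X_G)$ has variance at most $1/(\lambda d^2)$. We also have $\E\tr_d(Y^\top Y)\le2$ by the first estimate, and $\|RX_G^\top X_GR\|\le1/(4\lambda)$. The Cauchy--Schwarz inequality now yields
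\begin{equation}\label{eq:rec}
\big|\E\tr_d(RD_GY)+\rho\tau\,\E\tr_d(RY)\big|\le2\lambda^{-3/2}/d .
\end{equation}
Since $0\le\rho\tau\le1$, induction on $l$ gives the second estimate.

\emph{The values of $\zeta$ and $\tau$.} Apply \eqref{eq:rec} with $G=[d]$, $\rho=1$ and $Y=I$. It gives $|1-\lambda\zeta(1+\zeta)|\le1/4$. Therefore $1/(2\sqrt\lambda)\le\zeta\le1.12/\sqrt\lambda$, and $\tau\ge1-1.12\sqrt\lambda\ge e^{-3\sqrt\lambda}$. Finally, $R_{11}$ has mean $\zeta\ge1$ and variance at most $\lambda^{-3}/d\le1/100$, so Chebyshev's inequality bounds $\PP(R_{11}<\zeta/2)$. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}
Put $\Lambda=\delta^2db/4000$ and $K=\delta^2d/8000$. The hypotheses give $d\ge10^8\delta^{-4}b$.

\emph{Tests.} Fix a group $G$. For $Y\in\R^{d\times b}$ with $\|Y\|\le1$, and a subspace $V'$ with $\dim V'\le K$, define the test
\[
E(Y,V')=\{\|X_G\|\le3,\ |P_{V'}D_GY|>\delta\},\qquad\omega=e^{-\Lambda}.
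\]
A sequence of tests $E(Y_i,V'_i)$, $i\le r$, is admissible if the column spaces of the $Y_i$ are mutually orthogonal.

For each $i$, take a $\frac12$-net, of size at most $5^{Kb}$, of the matrices with unit Frobenius norm and columns in $V_i'$. If all $r$ tests occur, there are net points $N_i$ such that
\[
\tr(M^\top D_G)\ge r\delta\sqrt b/2,\qquad M=\sum_{i\le r}N_iY_i^\top .
\]
Admissibility gives $\|M\|_{\rm F}^2\le r$. The function $\tr(M^\top D_G)$ has mean zero and variance at most $2r/d$. On $\{\|X_G\|\le3\}$ it is $6\sqrt r$-Lipschitz and bounded by $9\sqrt{dr}$. By \eqref{eq:conc}, all $r$ tests occur with probability at most
\[
2\cdot5^{Kbr}\exp(-r\delta^2db/1152)\le e^{-2\Lambda r}.
\]
So Lemma~\ref{lem:part} applies, and we use it with $\beta=pS+\Lambda$. To each piece attach the span of the columns of its matrices $Y_i$. This span has dimension at most $b\beta/\Lambda\le K$.

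The probability of a test is lower semicontinuous in $(Y,V')$. We may therefore always select the first violating test from a fixed countable dense list of admissible extensions. This makes the partition a measurable function of the set being partitioned.

\emph{Times and subspaces.} Set $t_{l+1}=p+1$. Going backwards, let $t_j$ be the last time before $t_{j+1}$ with $G_j\subset I_{t_j}$. By (H2), this process fails at some index $j_0\ge1$. Set $t_{j_0}=0$ and $V_{j_0}=\{0\}$. Also set $V_{l+1}=V$, which has dimension at most $b\le K$.

For $j_0<j\le l$, hold all rows outside $G_j$ fixed. Let $\mathcal A_j$ be the set of values of $X_{G_j}$ that reproduce the messages $M_1,\dots,M_{t_j}$. It is cut out by the equations $f_t(M_{t-1},X_{I_t})=M_t$ with $t\le t_j$ and $G_j\subset I_t$. Thus $\mathcal A_j$ depends only on these messages and on rows that share a set $I_t$ with $G_j$.

Partition $\mathcal A_j$, and let $V_j$ be the span attached to the piece containing $X_{G_j}$, or $\{0\}$ on the remainder. For fixed other rows there are at most $2^{pS}$ possible sets $\mathcal A_j$. So $X_{G_j}$ lies in a remainder with probability at most $2^{pS}e^{-\beta}\le e^{-\Lambda}$. For $j=j_0$, regard the whole space as one piece, on which every test has probability at most $e^{-\Lambda}$.

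\emph{One letter.} Let $Z_j=D_{G_j}\cdots D_{G_1}U$ and $Z_0=U$. Fix $j\in[j_0,l]$. Condition on the rows outside $G_j$, the messages up to time $t_j$, and the piece containing $X_{G_j}$. Then $X_{G_j}$ is Gaussian conditioned on that piece, and $Z_{j-1}$ and $V_j$ are determined.

The subspace $V_{j+1}$ is determined as well. If $j=l$, no set after time $t_l$ meets $G_l$, so the output is determined. If $j<l$, the definition of $t_j$ and (H1) show that no $I_t$ with $t_j<t\le t_{j+1}$ meets $G_j$. Hence the messages up to time $t_{j+1}$ are determined. By (H1) again, these messages and the rows outside $G_j$ determine $\mathcal A_{j+1}$, and so $V_{j+1}$.

On $\Omega$ we have $\|Z_{j-1}\|\le9^{j-1}$, and this inequality is decided by the conditioning. When it holds, the test with $Y=9^{1-j}(I-P_{V_j})Z_{j-1}$ and $V'=V_{j+1}$ is an admissible extension. Outside a subset of $\Omega$ of probability at most $2e^{-\Lambda}$, which includes the remainder, we get on $\Omega$
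\[
|P_{V_{j+1}}Z_j|\le|P_{V_{j+1}}D_{G_j}P_{V_j}Z_{j-1}|+|P_{V_{j+1}}D_{G_j}(I-P_{V_j})Z_{j-1}|\le9\,|P_{V_j}Z_{j-1}|+9^{j-1}\delta .
\]
Iterating from $V_{j_0}=\{0\}$ gives $|P_VZ_l|\le l\,9^{l-1}\delta$, except with probability $2le^{-\Lambda}$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
We have $\sum_t|I_t|\le0.03md$. Discard the rows that lie in more than $m^2$ of the sets $I_t$. There are at most $0.03d/m$ of them. Sort the other rows by the sets that contain them, which gives at most $\Theta$ classes. Cut each class into groups of size $\rho d=\lfloor d/(100m\Theta)\rfloor$, and discard the leftovers, which number at most $0.01d/m$. There are at most $1/\rho$ groups, so at most $\rho^{-l}$ words of length $l$.

Draw $l$ independent uniform rows. They spell any given word with probability $\rho^l$, so it suffices to show that they spell a hidden word with probability at least $1/2$. This can fail in four ways.
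\begin{itemize}
\item Some row was discarded, with probability at most $2m\cdot0.04/m=0.08$.
\item Two rows lie in one group, with probability at most $2m^2\rho\le0.02$.
\item Two consecutive retained rows share a set $I_t$, with probability at most $2m\cdot m^2/(100m^3)=0.02$.
\item The rows lie in sets $I_{t_1},\dots,I_{t_l}$ with $t_1<\dots<t_l$. This has probability at most $\binom pl(100m^3)^{-l}\le(0.03e)^l\le0.09$.
\end{itemize}
The total is less than $1/2$. \qed

\end{document}
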